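# No Mirror Map and No Step Size Schedule Beats $T^{-2/q}$: The Last Iterate of Mirror Descent on Smooth Problems in $\ell_q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** To handle heavy-tailed noise, Liu and Zhou run stochastic mirror descent with a mirror map that is uniformly convex of order $q>2$. They bound the error of its last iterate by $O(L/T^{2/q}+(M+\sigma)/T^{1/q})$. The second term is known to be optimal. The first is slower than the usual $1/T$ and exceeds the oracle lower bound by a factor of $T$. We prove that it is nevertheless exact. For the standard mirror map on $\ell_q$, every step size schedule has error $\Omega(L/T^{2/q})$ on a noiseless, unconstrained, smooth convex problem of dimension $O(T)$. Long steps, which accelerate gradient descent when $q=2$, therefore do not improve the rate for any $q>2$. In sufficiently high dimension, the same bound holds for every mirror map. Finally, when the noise is heavier than the geometry requires, we improve the smooth term of Liu and Zhou up to this limit.

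## 1 Introduction

We study the problem $\min_{x\in\mathcal X}F(x):=f(x)+h(x)$, with $f$ and $h$ convex, and the last iterate of Composite Stochastic Mirror Descent (CSMD) (Duchi et al., 2010). Liu and Zhou (2026) give a unified analysis of this iterate. One of their results concerns noise with only a finite $p$-th moment, $p\in(1,2)$. Suppose the mirror map $\psi$ is uniformly convex of order $q=p/(p-1)$. With a linearly decaying step size, their Theorem 5.3 gives

$$
\mathbb E\big[F(x^{T+1})-F(x^*)\big]=O\left(L\Big(\frac DT\Big)^{2/q}+(M+\sigma)\Big(\frac DT\Big)^{1/q}\right),\qquad D=D_\psi(x^*,x^1).\tag{1}
$$

Here $L$, $M$ and $\sigma$ measure smoothness, non-smoothness and noise.

The lower bounds that they cite account only for the second term. The first term remains when the noise vanishes, and it looks improvable. In $\ell_q$, the Frank–Wolfe method on a ball has rate $1/T$ (Jaggi, 2013), and the optimal first-order rate is $1/T^{1+2/q}$ (Nemirovski and Nesterov, 1985; Guzmán and Nemirovski, 2015). Moreover, at $q=2$ the corresponding term $LD/T$ can be improved polynomially by long steps alone (Altschuler and Parrilo, 2025). This suggests our first question.

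> *Q1: Can a better step size schedule improve the smooth term in (1)?*

The mirror map is a second design choice. For non-smooth online problems, a suitable mirror map is nearly optimal in very general geometries (Srebro et al., 2011). One might hope to recover at least $1/T$ on smooth problems in the same way.

> *Q2: Can a better mirror map, together with a schedule designed for it, improve the smooth term?*

Lastly, the single exponent $q$ in (1) is tied both to the noise and to the geometry.

> *Q3: Which of the two determines the best smooth term?*

### 1.1 Our Contributions

We answer these questions in $\ell_q$ for every $q\in(2,\infty)$.

- For the standard mirror map, we prove an $\Omega(L(D/T)^{2/q})$ lower bound for every schedule (Theorem 3.1). The steps need not be monotone or bounded, and no logarithm is lost. The answer to Q1 is no.
- We extend the bound to arbitrary mirror maps in high dimension, with a constant that depends only on $q$ (Theorem 3.2). The answer to Q2 is also no.
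- For noise with a finite $\alpha$-th moment, $\alpha<q/(q-1)$, we improve the smooth term from $L/T^{2-2/\alpha}$ to $L/T^{2/q}$ (Theorem 5.1). The best exponent is therefore determined by the norm, which answers Q3.

### 1.2 Related Work

**Uniformly convex mirror maps:** Their use under heavy tails, and lower bounds for the noise term, go back to Nemirovski and Yudin (1983) and Vural et al. (2022). Liu (2026) treats heavy tails for objectives that are smooth relative to the mirror map. Here, as in (1), smoothness is measured in the norm.

**Lower bounds for smooth non-Euclidean problems:** To our knowledge, the best previous bound covering all mirror maps and schedules is the $\Omega(1/T^{1+2/q})$ oracle bound of Guzmán and Nemirovski (2015). Accelerated methods attain it, so an oracle argument cannot prove our results. Dragomir et al. (2022) prove an $\Omega(1/T)$ bound under relative smoothness. Their mirror map is part of the hard instance, whereas ours is chosen by the user.

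**Lower bounds for step size schedules:** In the Euclidean setting, Grimmer and Shen (2026) and Condat and Richtárik (2026) compute the exact last-iterate error of SGD and proximal SGD for large classes of schedules. Kornowski and Shamir (2026) study horizon-free schedules on non-smooth problems. Ma and Chen (2026) bound the acceleration available from long steps, using smoothed support functions.

Our hard functions also contain a smoothed support function. We store displacements in fresh coordinates with weak restoring forces, as Harvey et al. (2019) and Grimmer and Shen (2026) do. The new ingredients are a gradient amplifier that works only for $q>2$ and a reduction from arbitrary mirror maps to radial ones.

## 2 Preliminaries

**Notations:** Fix $q\in(2,\infty)$, and let $p=q/(q-1)$ and $\gamma=p-1\in(0,1)$. The primal norm is $\|\cdot\|_q$ and the dual norm is $\|\cdot\|_p$. We write $a\wedge b=\min\{a,b\}$, and $c_q$ denotes a positive constant depending only on $q$. The Bregman divergence is $D_\psi(x,z)=\psi(x)-\psi(z)-\langle\nabla\psi(z),x-z\rangle$. Let $\phi(s)=\operatorname{sign}(s)|s|^\gamma$, applied to vectors coordinatewise, and let

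$$J(y)=\nabla\|y\|_p=\phi(y)/\|y\|_p^\gamma\qquad(y\ne0).$$

We use the following assumptions.

1. **Convexity:** $f$ and $h$ are convex, $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $F$ has a minimizer $x^*\in\mathcal X$.
2. **$(L,M)$-smoothness:** $f(x)-f(z)-\langle g,x-z\rangle\le\frac L2\|x-z\|_q^2+M\|x-z\|_q$ for all $x,z\in\mathcal X$ and $g\in\partial f(z)$. When $M=0$, we call $f$ *$L$-smooth*.
3. **Mirror maps in every dimension:** For each $d$, the map $\psi_d:\mathbb R^d\to\mathbb R$ is differentiable and strictly convex. There is a function $\Theta\ge0$, independent of $d$, such that $\Theta(t)/t\to\infty$ and $D_{\psi_d}(x,0)\ge\Theta(\|x\|_q)$.

Assumptions 1 and 2 are those of Liu and Zhou. Their uniform convexity condition, $D_\psi(x,z)\ge\frac1q\|x-z\|_q^q$, implies Assumption 3. So does uniform convexity of any other fixed order and modulus. We assume neither symmetry nor separability.

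We need two tools. The first is a version of smooth convex interpolation by conjugation (Taylor et al., 2017), proved in Appendix A.

**Lemma 2.1.** *Let $(z_i,g_i,\pi_i)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$ be finitely many triples such that*

$$\langle g_i-g_k,z_i\rangle\ge\pi_i-\pi_k+\gamma^{-1}\|g_i-g_k\|_p^2\quad\text{for all }i,k.$$

*Let $\mathcal N_i=\{w:\langle g_i-g_k,w\rangle\ge0\text{ for all }k\}$. There is a convex $\frac12$-smooth function $f_0$ on $\mathbb R^N$ with $\nabla f_0(x)=g_i$ and $f_0(x)=\langle g_i,x\rangle-\pi_i$ for every $x\in z_i+\mathcal N_i$.*

The second is the stabilization principle for block bases of Odell, Rosenthal and Schlumprecht (1993), which builds on theorems of Milman and Krivine. We state it for the standard basis of $\ell_p^d$, whose normalized block bases span isometric copies of $\ell_p^m$.

**Lemma 2.2 (Odell et al., 1993).** *For all $m\in\mathbb N$ and $\varepsilon>0$, there is $d_0$ with the following property. If $d\ge d_0$ and $\Phi:\ell_p^d\to\mathbb R$ is $1$-Lipschitz, then there is a linear isometric embedding $U:\ell_p^m\to\ell_p^d$ such that $|\Phi(Uy)-\Phi(Uy')|\le\varepsilon$ whenever $\|y\|_p=\|y'\|_p=1$.*

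### 2.1 Convergence Criterion

Our lower bounds use only the simplest instances: $\mathcal X=\mathbb R^d$, $h=0$, $M=0$ and exact gradients. For a schedule $\eta\in(0,\infty)^T$, define

$$\mathrm{Err}_\psi(\eta;L,D)=\sup\big\{f(x^{T+1})-f(x^*)\big\}.$$

The supremum is over convex $L$-smooth functions $f$, minimizers $x^*$ of $f$, and initial points with $D_\psi(x^*,x^1)\le D$. This is the quantity that (1) bounds when $M=\sigma=0$. The schedule is fixed before the instance, and the initial point is part of the instance.

## 3 Last-Iterate Lower Bounds for Mirror Descent

> **Algorithm 1: CSMD**
>
> **Input:** $x^1\in\mathcal X$ and $\eta_1,\dots,\eta_T>0$.
>
> **For** $t=1,\dots,T$, obtain a gradient estimate $\widehat g^t$ at $x^t$ and set
> $$x^{t+1}=\operatorname*{argmin}_{x\in\mathcal X}\ h(x)+\langle\widehat g^t,x\rangle+D_\psi(x,x^t)/\eta_t.$$
> **Return** $x^{T+1}$.

On the instances of Section 2.1, the update is $\nabla\psi(x^{t+1})=\nabla\psi(x^t)-\eta_t\nabla f(x^t)$. Both theorems below are proved in Appendix C.

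### 3.1 Arbitrary Step Sizes

The standard mirror map is $\psi(x)=\frac{2^{q-2}}q\|x\|_q^q$. With this normalization it satisfies the uniform convexity condition of Liu and Zhou.

**Theorem 3.1.** *Let $\psi$ be the standard mirror map on $\mathbb R^d$, with $d\ge3T+3$. For all $L,D>0$ and every $\eta\in(0,\infty)^T$,*

$$\mathrm{Err}_\psi(\eta;L,D)\ge c_q\,L\,(D/T)^{2/q}.$$

Together with (1), this gives $\inf_\eta\mathrm{Err}_\psi(\eta;L,D)=\Theta_q(L(D/T)^{2/q})$. Linear decay is thus optimal up to a constant even without noise.

The statement is false at $q=2$, where the silver schedule has rate $O(T^{-\log_2(1+\sqrt2)})$ (Altschuler and Parrilo, 2025). The best exponent is therefore discontinuous at $q=2$: it exceeds $1.27$ there and is below $1$ for every $q>2$.

### 3.2 Arbitrary Mirror Maps

Rescaling $\psi$ rescales $D$, so we compare mirror maps through the divergence needed to cover a fixed ball.

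**Theorem 3.2.** *Let $(\psi_d)$ satisfy Assumption 3, and let $R,D>0$ be such that $D_{\psi_d}(x,0)\le D$ for all $d$ and all $\|x\|_q\le R$. For all $L>0$, all $T$ and every $\eta\in(0,\infty)^T$,*

$$\sup_d\ \mathrm{Err}_{\psi_d}(\eta;L,D)\ge c_q\,\frac{LR^2}{T^{2/q}}.$$

The constant does not depend on the mirror maps, on $D$, or on $\Theta$. The maps may therefore be tailored to the horizon and the schedule. No dimension-free guarantee stated in terms of $L$, $T$ and $D_\psi(x^*,x^1)$ can yield a rate better than $LR^2/T^{2/q}$ for minimizers in the ball of radius $R$. The standard map attains this rate by (1).

## 4 Unified Theoretical Analysis

Both theorems follow from one construction that does not mention $\psi$. If the conjugate $\psi^*$ is a function of $\|y\|_p$, then the primal point associated with a dual point $y$ lies on the ray through $J(y)$. The mirror map only determines the position along that ray. We build a function whose gradient is constant along the relevant rays.

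**Lemma 4.1.** *For every $\eta\in(0,\infty)^T$ and $r>0$, there are $N\le3T+3$, a convex $1$-smooth function $\bar f:\mathbb R^N\to[0,\infty)$ with $\bar f(0)=0$, vectors $y^t,g^t$, and $\delta>0$ with the following properties.*

1. *We have $y^{t+1}=y^t-\eta_tg^t$ for $t\le T$. Moreover, $\|y^1\|_p\le4r$, and $\|y^t\|_p\ge r$ for all $t\le T+1$.*
2. *Suppose $\|x-\rho J(y^t)\|_q\le\delta$ for some $\rho\ge1$. If $t\le T$, then $\nabla\bar f(x)=g^t$. If $t=T+1$, then $\bar f(x)\ge c_qT^{-2/q}$.*

Lemma 2.2 makes any conjugate almost radial on a suitable subspace, and the tolerance $\delta$ absorbs the difference.

The main obstacle is that a schedule can precede each long step with many short ones. A small gradient can persist through these steps, but a large one is quickly dissipated. We therefore keep the gradient small and amplify it just before the long step.

The amplifier uses the fact that $\phi'$ is unbounded near zero. A small force drives one dual coordinate, the *clock*, so that it almost reaches zero when the long step arrives. Its primal value then changes quickly. This allows a convex function to switch on a much larger force on the difference of two other coordinates, which are far enough from zero that they barely move. The long step converts that force into a large displacement, part of which becomes the next clock.

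To record the constraints on this process, set

$$K=24^{1/\gamma},\qquad \nu=2+\frac{3\gamma}{1-\gamma},\qquad C_0=\frac{(96K)^\nu}{\gamma}.$$

Consider times $0=t_0<t_1<\dots<t_n\le T$, amplitudes $A_j>0$ and gains $\Gamma_j\ge1$, with $A_0=2r$ and $\Gamma_0=1$. Phase $j$ is $I_j=\{t_{j-1}+1,\dots,t_j\}$. Write

$$H_j=\eta_{t_j},\quad S_j=\sum_{t\in I_j}\eta_t,\quad\kappa_j=\frac{H_j}{S_j},\quad Y_j=\Gamma_jA_j,\quad W_j=\Big(\sum_{i=0}^jY_i^p\Big)^{1/p},\quad W_{-1}=0.$$

We call these data a *plan* if, for $1\le j\le n$,

$$
A_j\le\Gamma_jA_{j-1},\qquad 16A_j\le\kappa_jY_{j-1},\qquad C_0\Gamma_j^\nu A_j^{1-\gamma}W_j^\gamma\le H_j.\tag{2}
$$

The first condition keeps the two amplified coordinates far enough from zero. The second lets the clock last through the phase. The third ensures smoothness. The cost of a gain is only polynomial in $\Gamma_j$, and this is enough to handle every schedule.

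**Lemma 4.2.** *There is $c_1\in(0,1/6]$, depending only on $q$, such that for every $\eta$ and $r$ there are a plan and an index $0\le k\le n$ with*

$$\sum_{j=k}^nY_j^p\ge\frac12W_n^p,\qquad W_n\ge\frac{c_1}2\,T^{-2/q}\sum_{t>t_k}\eta_t.$$

Both lemmas are proved in Appendix B.

## 5 The Optimal Smooth Term under Heavy-Tailed Noise

We now allow general $\mathcal X$, $h$ and $M$, and add one assumption.

4. **Finite $\alpha$-th moment:** Given the past, the mean of $\widehat g^t$ belongs to $\partial f(x^t)$. The deviation $\xi^t$ from this mean satisfies $\mathbb E\|\xi^t\|_p^\alpha\le\sigma^\alpha$, where $\alpha\in(1,p]$.

Let $\bar q=\alpha/(\alpha-1)\ge q$. Under this assumption, (1) applies with $\bar q$ in place of $q$, so its smooth term is $L/T^{2-2/\alpha}$. A mirror map with two orders of uniform convexity does better.

**Theorem 5.1.** *Suppose Assumptions 1, 2 and 4 hold, and for some $R>0$,*

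$$D_\psi(x,z)\ge(\|x-z\|_q/R)^q+(\|x-z\|_q/R)^{\bar q}.\tag{3}$$

*Take $\eta_t=\frac{T-t+1}T\eta_*$ with $\eta_*=\frac{T^{2/q-1}}{LR^2}\wedge\frac{T^{-1/\alpha}}{(M+\sigma)R}$. Then*

$$\mathbb E\big[F(x^{T+1})-F(x^*)\big]\le C_{q,\alpha}\big(1+D_\psi(x^*,x^1)\big)\left(\frac{LR^2}{T^{2/q}}+\frac{(M+\sigma)R}{T^{1-1/\alpha}}\right).$$

For $s\ge q$, the function $\|\cdot\|_q^s$ is uniformly convex of order $s$ with a dimension-free modulus (Xu, 1991). Hence $\psi(x)=C(\|x/R\|_q^q+\|x/R\|_q^{\bar q})$ satisfies (3) for a suitable $C=C(q,\alpha)$. It also has $D_\psi(x,0)\le2C$ on the ball of radius $R$. By Theorem 3.2, the resulting smooth term cannot be improved further. The proof of Theorem 5.1 is in Appendix D.

## 6 Conclusion

The best dimension-free last-iterate rate of mirror descent on smooth convex problems in $\ell_q$ is $\Theta(T^{-2/q})$ for every $2<q<\infty$. This shows that the smooth term of Liu and Zhou is optimal when the noise and norm exponents are conjugate. It also determines how far that term can be improved when the noise is heavier.

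Our lower bounds do not cover step sizes chosen from observed gradients, outputs other than the last iterate, or guarantees restricted to one prescribed initial point. We also give no explicit dimension in Theorem 3.2. It would be interesting to know whether $O(T)$ dimensions suffice there, as they do for the standard map.

## References

- J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization. *Mathematical Programming*, 2025.
- K. Ball, E. A. Carlen and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.
- L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.
- R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, 2022.
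- J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari. Composite objective mirror descent. *COLT*, 2010.
- B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.
- N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.
- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.
- Z. Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520, 2026.
- Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. arXiv:2312.08531, version 4, 2026. Preliminary version at *ICLR*, 2024.
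- J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
- A. Nemirovski and Y. Nesterov. Optimal methods of smooth convex minimization. *USSR Computational Mathematics and Mathematical Physics*, 1985.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- E. Odell, H. P. Rosenthal and Th. Schlumprecht. On weakly null FDD's in Banach spaces. *Israel Journal of Mathematics*, 1993.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
- N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.
- A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.
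- N. M. Vural, L. Yu, K. Balasubramanian, S. Volgushev and M. A. Erdogdu. Mirror descent strikes again: optimal stochastic convex optimization under infinite noise variance. *COLT*, 2022.
- H.-K. Xu. Inequalities in Banach spaces with applications. *Nonlinear Analysis*, 1991.

## A Technical Lemmas

**Proof of Lemma 2.1.** On the convex hull of the $g_i$, define

$$\Phi(g)=\max_i\big\{\pi_i+\langle g-g_i,z_i\rangle+\gamma^{-1}\|g-g_i\|_p^2\big\},$$

and set $\Phi=+\infty$ elsewhere. The function $\frac12\|\cdot\|_p^2$ is $\gamma$-strongly convex in $\|\cdot\|_p$ (Ball et al., 1994). Thus $\Phi$ is closed and $2$-strongly convex, and $f_0=\Phi^*$ is differentiable and $\frac12$-smooth.

The hypothesis gives $\Phi(g_k)=\pi_k$ for every $k$. For $w\in\mathcal N_i$ and all $g$, we have $\Phi(g)\ge\pi_i+\langle g-g_i,z_i+w\rangle$. Hence $z_i+w\in\partial\Phi(g_i)$, which gives the stated gradient and value of $f_0$. ∎

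## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.2

Set

$$\beta=\frac2{q(2\nu+1)},\qquad c_1=\frac{\beta^{2\nu+1}}{2C_0\,64^{2\nu}},\qquad\Gamma^*=\Big(\frac{64T^\beta}\beta\Big)^2.$$

Call a plan with last index $k$ *fresh* if $Y_k\ge W_{k-1}$ and $\Gamma_k\le\Gamma^*$. The plan with $k=0$ is fresh. Choose a fresh plan for which $t_k$ is as large as possible. Since $W_{k-1}\le Y_k$, this plan and all its extensions satisfy the first inequality of the lemma.

Let $\Lambda=\sum_{t>t_k}\eta_t$ and $\overline W=c_1T^{-2/q}\Lambda$. If $W_k\ge\overline W$, take $n=k$. From now on, assume $W_k<\overline W$.

**Extending the plan.** We have $\sum_{m=1}^T\beta m^{\beta-1}T^{-\beta}\le1$. So for some $m$, the $m$-th largest step after time $t_k$ is at least $\kappa\Lambda/m$, where $\kappa=\beta(m/T)^\beta$. Put $n=k+m$, and let $t_{k+1}<\dots<t_n$ be the times of these $m$ largest steps. Since $\sum_{j>k}S_j\le\Lambda$, the AM–GM inequality gives

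$$\prod_{j=k+1}^n\kappa_j\ge\kappa^m.\tag{4}$$

Let $\Gamma=(64/\kappa)^2\le\Gamma^*$ and $\overline Y=\overline Wm^{-1/p}$. For $j>k$, set

$$\Gamma_j=\Gamma,\qquad A_j=\min\{\Gamma A_{j-1},\ \kappa_jY_{j-1}/16,\ \overline Y/\Gamma\}.$$

The first two conditions in (2) hold by definition. For the third, note that $A_j\le Y_j\le\overline Y$ and $W_j\le2\overline W$. Using $(1-\gamma)/p=1-2/q$ and $(m/T)^{2/q}=(\kappa/\beta)^{2\nu+1}$, we get

$$C_0\Gamma^\nu A_j^{1-\gamma}W_j^\gamma\le2C_0\Big(\frac{64}\kappa\Big)^{2\nu}c_1\Big(\frac mT\Big)^{2/q}\frac\Lambda m=\frac{\kappa\Lambda}m\le H_j.$$

The extension is therefore a plan.

**Counting large displacements.** By maximality of $t_k$, no truncation ending at an index $j>k$ is fresh. Thus $Y_j<W_{j-1}$ and $W_j\le2W_{j-1}$ for $j>k$. Since $W_k\le2Y_k$, we obtain

$$Y_n\le2^m(Y_k\wedge\overline Y).\tag{5}$$

Call an index $j>k$ *full* if $Y_j=\overline Y$. A full index satisfies $Y_j\ge Y_{j-1}\wedge\overline Y$. Any other index satisfies

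$$Y_j\ge\frac{\Gamma\kappa_j}{16}\Big(1\wedge\frac\Gamma{\Gamma_{j-1}}\Big)Y_{j-1}.$$

The factor in parentheses equals $1$ for $j>k+1$. For $j=k+1$, it is at least $\Gamma/\Gamma^*=m^{-2\beta}\ge2^{-m}$.

Suppose $m'$ indices are not full. Multiplying these bounds and using $\kappa_j\le1$, (4) and (5), we find

$$2^m\ge\Gamma^{m'}2^{-m}(\kappa/16)^m,\qquad\text{that is,}\qquad\Gamma^{m'}\le\Gamma^{m/2}.$$

So at least $m/2$ indices are full. It follows that $W_n^p\ge\overline W^p/2$, and hence $W_n\ge\overline W/2$. ∎

### B.2 Proof of Lemma 4.1

Take the plan and the index $k$ from Lemma 4.2.

**Step 1: the dual trajectory.** Let $N=3(n+1)$. Name the standard basis vectors $v_j,w_j,e_j$ for $0\le j\le n$, and call these three *group $j$*. The coordinate $v_j$ is a clock, and $w_j$ stores a displacement. We write $y[v]=\langle y,v\rangle$.

Let $u_j=\theta_jv_j+(1-\theta_j^p)^{1/p}w_j$, where $\theta_j\in[0,1]$ is chosen below. Since $\|u_j\|_p=1$,

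$$\langle u_j,\phi(cu_j)\rangle=\phi(c)\quad\text{for all }c\in\mathbb R.\tag{6}$$

For $1\le j\le n$, define

$$a_j=\frac{A_j}{H_j},\qquad s_j=\Gamma_ja_j,\qquad b_j=\frac{A_j\wedge A_{j+1}}{96KH_j},$$

$$\tau_j=(96K\Gamma_j)^{-3/(1-\gamma)}H_j,\qquad E_j=a_j(a_j\tau_j)^\gamma,\qquad\lambda_j=\frac{6E_j}{KY_{j-1}^\gamma}.$$

For $\omega\in[0,1]$, let

$$G_j(\omega)=a_j\Big(1-\frac\omega K\Big)v_{j-1}+\lambda_j\Big(2\omega-\frac{\omega^2}2\Big)w_{j-1}+\omega s_j(e_j-u_j)+\omega b_j(e_{j+1}+u_{j+1}).$$

For $j=n$, set $b_n=0$ and omit the last term. Also let $\mu=c_1T^{-2/q}/8$, and let $\mu_i=\mu Y_i/W_n$ for $k\le i\le n$. By Lemma 4.2,

$$\mu_i\sum_{t>t_i}\eta_t\le Y_i/4.\tag{7}$$

Start from

$$y^1=Y_0u_0-P_1(u_1+e_1),\qquad P_1=\frac{A_0\wedge A_1}{96K},$$

omitting the second term if $n=0$. For $t\in I_j$, let $\omega_t$ maximize

$$\chi_t(\omega)=\langle G_j(\omega),\phi(y^t)\rangle$$

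over $[0,1]$, and put $\bar g^t=G_j(\omega_t)$. For $t>t_n$, put $\bar g^t=0$. Finally, set

$$g^t=\bar g^t+\sum_{i\ge k:\ t_i<t}\mu_iw_i,\qquad y^{t+1}=y^t-\eta_tg^t.$$

For $j\ge1$ and $t\le t_j+1$, the component of $y^t$ in group $j$ has the form

$$(Q-P)u_j-(Q+P)e_j,\qquad P,Q\ge0.\tag{8}$$

Here $P$ reaches its final value $P_j$ before phase $j$, and $Q$ grows only during phase $j$. Let $\widehat Y_j$ be the value of $Q-P$ at time $t_j+1$, and let $\widehat Y_0=Y_0$.

By (6), these scalars do not depend on $\theta_j,\theta_{j+1},\dots$. We may therefore choose the $\theta$'s successively by

$$\theta_{j-1}\widehat Y_{j-1}=a_j(S_j-H_j+\tau_j),\qquad\theta_n=0.$$

**Step 2: the amplified force is on at each long step.** Let $\Omega_j=\sum_{t\in I_j,\,t<t_j}\eta_t\omega_t$. We prove by induction on $j$ that

$$\Omega_j\le K\tau_j,\qquad\omega_{t_j}=1,\qquad\tfrac{15}{16}Y_j\le\widehat Y_j\le\tfrac54Y_j.\tag{9}$$

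The last bound holds for $j=0$. Fix $j\ge1$, drop the index $j$ from the parameters, and write $Y_-=Y_{j-1}$. We have $K\tau\le H/4$, and (2) gives $aS\le Y_-/16$. Thus $\theta_{j-1}\le1/15$ is a valid choice, and $\lambda\le a/4$.

*The stored coordinate.* At time $t_{j-1}+1$, the coordinate $y[w_{j-1}]$ lies in $[\frac78Y_-,\frac54Y_-]$. Afterwards it can only decrease. It loses at most $\frac32\lambda S\le Y_-/16$ to $G_j$, and at most $Y_-/4$ by (7). Hence, for $i=j-1$,

$$Y_i/2\le y^t[w_i]\le\tfrac54Y_i\qquad(t>t_i).\tag{10}$$

In particular,

$$3E/K\le\lambda\,\phi(y^t[w_{j-1}])\le12E/K\qquad(t>t_{j-1}).\tag{11}$$

*The clock.* For $t\in I_j$, let $B_t=\sum_{t'=t}^{t_j-1}\eta_{t'}$. The choice of $\theta_{j-1}$ gives

$$y^t[v_{j-1}]=a(B_t+\tau)+\frac aK\sum_{t'\in I_j,\ t'<t}\eta_{t'}\omega_{t'}.\tag{12}$$

By (6) and (8),

$$\chi_t'(\omega)=-\frac aK\phi(y^t[v_{j-1}])+(2-\omega)\lambda\,\phi(y^t[w_{j-1}])-Z_t,$$

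where

$$Z_t=s\big(\phi(P_j+Q)-\phi(P_j-Q)\big)+2b\,\phi(P)\ge0.$$

In this formula, $Q$ is the current value for group $j$ and $P$ is the current value for group $j+1$.

If $B_t\ge K\tau$, then $a\phi(y^t[v_{j-1}])\ge K^\gamma E=24E$. By (11), $\chi_t$ is strictly concave and $\chi_t'(0)\le0$, so $\omega_t=0$. The steps $t<t_j$ with $B_t<K\tau$ have total size at most $K\tau$. Therefore $\Omega\le K\tau$.

*The long step.* For $j\ge2$, the induction hypothesis gives $P_j=b_{j-1}(\Omega_{j-1}+H_{j-1})$. Together with the definition of $P_1$ and the first condition in (2), this yields, for every $j\ge1$,

$$\frac A{96K\Gamma}\le P_j\le\frac{A_{j-1}\wedge A_j}{16}.\tag{13}$$

By the definition of $\tau$, it follows that $(a\tau/P_j)^{1-\gamma}\le(96K\Gamma)^{-2}$. At time $t_j$, we thus have

$$Q=s\Omega\le K\Gamma a\tau\le P_j.\tag{14}$$

For $0\le Q\le P_j$, we have $\phi(P_j+Q)\le(P_j+Q)P_j^{\gamma-1}$ and $\phi(P_j-Q)\ge(P_j-Q)P_j^{\gamma-1}$. Using also $P=b\Omega$ and $b\le a/(96K)$, we obtain

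$$Z_{t_j}\le2K\Gamma^2E\Big(\frac{a\tau}{P_j}\Big)^{1-\gamma}+48\frac baE\le\frac EK.$$

By (12), $y^{t_j}[v_{j-1}]\le2a\tau$. Hence $\chi_{t_j}'(1)\ge(-2+3-1)E/K=0$, and $\omega_{t_j}=1$. Consequently $\widehat Y_j=s(\Omega+H)-P_j$, which lies in $[\frac{15}{16}Y_j,\frac54Y_j]$.

This proves (9). The bound (10) also holds for $i=n$, by (7) and (9).

After the long step, the clock never moves again. By (12), its final value satisfies

$$-Y_-/16\le y^t[v_{j-1}]\le2a\tau-aH(1-1/K)\le-Ka\tau\qquad(t>t_j).\tag{15}$$

*Norm bounds.* After time $t_i$, the three coordinates $v_i,w_i,e_i$ have magnitudes at most $\frac1{16}Y_i$, $\frac54Y_i$ and $\frac{21}{16}Y_i$. Up to time $t_i$, group $i$ has norm at most $2P_i$, by (8) and (14). So group $i$ always has norm at most $3Y_i$. During phase $j$, group $j+1$ has norm at most $Y_j$ by (13), and all later groups vanish. Therefore

$$\|y^t\|_p\le4W_j\quad(t\in I_j),\qquad\|y^t\|_p\le4W_n\quad(\text{all }t).\tag{16}$$

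Also, $\|y^1\|_p\le2Y_0=4r$ and $\|y^t\|_p\ge y^t[w_0]\ge r$. This proves part 1.

**Step 3: each gradient dominates the others at its own time.** We first claim that

$$|\langle u_i,\phi(y^t)\rangle|\le-\phi(y^t[e_i])\qquad(i\ge1,\ \text{all }t).\tag{17}$$

For $t\le t_i+1$, this follows from (6) and (8). Afterwards $y^t[e_i]\le-Y_i$ is constant and $\langle u_i,\phi(y^t)\rangle$ is non-increasing, so the upper bound persists. The lower bound holds because $\langle u_i,\phi(y^t)\rangle\ge-(Y_i/16)^\gamma$ by (10) and (15).

By (17), the last two terms of $G_j(\omega)$ always have non-positive inner product with $\phi(y^t)$. For the first two terms there are two cases outside phase $j$.

- If $t\le t_{j-1}$, then $y^t[v_{j-1}]$ and $y^t[w_{j-1}]$ are non-positive, by (8) and (14).
- If $t>t_j$, then the two terms contribute at most $-12E_j+18E_j/K<0$, by (11) and (15).

Thus, for all $\omega\in[0,1]$,

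$$\langle G_j(\omega),\phi(y^t)\rangle\le0\quad(t\notin I_j),\qquad\text{with strict inequality for }t>t_j.\tag{18}$$

For $t\in I_j$, we have $\chi_t(0)\ge E_j$ by (12) and $\chi_t''\le-3E_j/K$ by (11). Hence

$$\langle\bar g^t,\phi(y^t)\rangle\ge E_j,\qquad\langle\bar g^t-G_j(\omega),\phi(y^t)\rangle\ge\frac{3E_j}{2K}(\omega_t-\omega)^2.\tag{19}$$

**Step 4: interpolation.** Since $a_j/K+2\lambda_j+2s_j+2b_j\le3s_j$,$$\|G_j(\omega)-G_j(\omega')\|_p\le3s_j|\omega-\omega'|,\qquad\|G_j(\omega)\|_p\le4s_j.$$

For $t\in I_j$, the third condition in (2) and (16) give

$$\frac{E_j}{s_j^2}=H_jA_j^{\gamma-1}\Gamma_j^{-\nu}(96K)^{2-\nu}\ge\frac{(96K)^2}\gamma W_j^\gamma\ge\frac{12K}\gamma\|y^t\|_p^\gamma.\tag{20}$$

We apply Lemma 2.1 to $(0,0,0)$ and the triples $(\frac12J(y^t),\bar g^t,\pi_t)$ for $t\le T+1$. Here $\pi_t=32s_j^2/\gamma$ for $t\in I_j$, and $\pi_t=0$ for $t>t_n$.

For two times in the same phase, the required inequality follows from the second bound in (19) and (20). For any other ordered pair $(t,t')$, we have $\gamma^{-1}\|\bar g^t-\bar g^{t'}\|_p^2\le\pi_t+\pi_{t'}$, so the right side of the required inequality is at most $2\pi_t$. There are two cases.

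- If $t\in I_j$, then (18)–(20) show that the left side is at least $E_j/(2\|y^t\|_p^\gamma)\ge6Ks_j^2/\gamma\ge2\pi_t$.
- If the first triple has zero gradient, then $\pi_t=0$ and the left side is non-negative by (18).

We obtain a convex $\frac12$-smooth $f_0$ with $f_0(0)=0$ and $\nabla f_0(0)=0$, so $f_0\ge0$. By (18) and (19), $\langle\bar g^t-\bar g^{t'},J(y^t)\rangle>0$ whenever $\bar g^t\ne\bar g^{t'}$. Thus $J(y^t)$ is in the interior of the cone $\mathcal N_t$. For small enough $\delta>0$, it follows that $\nabla f_0(x)=\bar g^t$ whenever $\|x-\rho J(y^t)\|_q\le\delta$ and $\rho\ge1$.

**Step 5: the final error.** Let $\mathcal H(s)=\int_0^s\min\{1,\max\{0,z\}\}\,dz$, and define

$$\delta_i=\frac1{24}\Big(\frac{Y_i}{W_n}\Big)^\gamma,\qquad f_1(x)=\sum_{i=k}^n\mu_i\delta_i\,\mathcal H\Big(\frac{x[w_i]}{\delta_i}-1\Big).$$

This function is convex and non-negative, and $f_1(0)=0$. Since $(1-\gamma)q/(q-2)=p$, Hölder's inequality bounds its smoothness constant by

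$$\big\|(\mu_i/\delta_i)_i\big\|_{q/(q-2)}=24\mu\Big(\sum_{i=k}^n(Y_i/W_n)^p\Big)^{1-2/q}\le\frac12.$$

Decrease $\delta$ so that $\delta\le\min_i\delta_i$, and let $\|x-\rho J(y^t)\|_q\le\delta$ with $\rho\ge1$. If $t\le t_i$, then $y^t[w_i]\le0$, so $x[w_i]\le\delta_i$. If $t>t_i$, then (10) and (16) give $J(y^t)[w_i]\ge3\delta_i$, so $x[w_i]\ge2\delta_i$. Therefore $\nabla f_1(x)=g^t-\bar g^t$. For $t=T+1$, Lemma 4.2 gives

$$f_1(x)\ge\frac12\sum_{i=k}^n\mu_i\delta_i\ge\frac\mu{96}=\frac{c_1}{768}\,T^{-2/q}.$$

The function $\bar f=f_0+f_1$ satisfies part 2. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3.1

Let $R_0=D^{1/q}/8$. Apply Lemma 4.1 to the steps $LR_0\eta_t$, with $r=2^{q-2}R_0^{q-1}$. Define

$$f(x)=LR_0^2\,\bar f(x/R_0),\qquad x^t=\nabla\psi^*(y^t)=R_0\Big(\frac{\|y^t\|_p}r\Big)^\gamma J(y^t).$$

If $d>N$, pad the iterates with zeros and let $f$ ignore the extra coordinates. The function $f$ is convex, $L$-smooth and minimized at $x^*=0$.

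By Lemma 4.1, $\nabla f(x^t)=LR_0g^t$. Hence the $x^t$ are the iterates of Algorithm 1, and $f(x^{T+1})\ge c_qLR_0^2T^{-2/q}$. Finally, $\|x^1\|_q\le4R_0$, so

$$D_\psi(0,x^1)=\frac{2^{q-2}}p\|x^1\|_q^q\le D.\qquad∎$$

### C.2 Proof of Theorem 3.2

**Step 1: a radial limit.** Replace $\psi_d$ by $D_{\psi_d}(\cdot,0)$, which changes neither the algorithm nor the divergence. Then $\psi_d^*$ is differentiable and non-negative, $\psi_d^*(0)=0$, and $\nabla\psi_d^*=(\nabla\psi_d)^{-1}$. Moreover,

$$R\|y\|_p-D\le\psi_d^*(y)\le\sup_{t\ge0}\{t\|y\|_p-\Theta(t)\}<\infty.$$

By convexity, the functions $\psi_d^*$ are Lipschitz on each ball, uniformly in $d$.

For each $m$, apply Lemma 2.2 successively to the spheres of radii $i/m$, $1\le i\le m^2$, after rescaling and extending Lipschitz functions from the ball. We obtain a dimension $d_m$ and an isometric embedding $U_m:\ell_p^m\to\ell_p^{d_m}$. The function $\Phi_m=\psi_{d_m}^*\circ U_m$ varies by at most $1/m$ on each of these spheres.

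By Arzelà–Ascoli, along a subsequence the functions $s\mapsto\Phi_m(s,0,\dots,0)$ converge locally uniformly on $[0,\infty)$ to a function $\Psi$. It is continuous, convex and non-decreasing, with $\Psi(0)=0$ and $\Psi(s)\ge Rs-D$. On any fixed number of initial coordinates, $\Phi_m(y)\to\Psi(\|y\|_p)$.

**Step 2: choosing the center and the scale.** Choose $r_1$ with $\Psi(r_1)=D/2$, so that $r_1\le3D/(2R)$. Let $\lambda=1-4^{-p}$, and for $i\ge0$ put

$$w_i=r_1(1-\lambda^i)^{1/p},\qquad s_i=\tfrac14r_1\lambda^{i/p}.$$

Then $w_i^p+s_i^p=w_{i+1}^p$ and $w_i^p+(4s_i)^p=r_1^p$. Since $1-\lambda^{1/p}\ge4^{-p}/p\ge1/32$,

$$\sum_is_i\le8r_1\le\frac{12D}R,\qquad\sum_i\big(\Psi(w_{i+1})-\Psi(w_i)\big)=\frac D2.$$

So some $i$ satisfies $\Psi(w_{i+1})-\Psi(w_i)\ge R_0s_i$, where $R_0=R/24$. Set $w=w_i$, $r=s_i$, and

$$\widetilde\Psi(s)=\Psi\big((w^p+s^p)^{1/p}\big).$$

This function is convex and non-decreasing. We have $\widetilde\Psi(4r)=D/2$, and all its subgradients on $[r,\infty)$ are at least $R_0$.

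**Step 3: embedding the hard function.** Apply Lemma 4.1 with this $r$ and the steps $LR_0\eta_t$. For $m>N$ and $y\in\mathbb R^N$, define

$$Vy=U_m(0,y,0,\dots,0),\qquad y^*=U_m(w,0,\dots,0).$$

With $\psi=\psi_{d_m}$, let $x^*=\nabla\psi^*(y^*)$ and $x^t=\nabla\psi^*(y^*+Vy^t)$.

The convex functions $y\mapsto\psi^*(y^*+Vy)$ converge to $\widetilde\Psi(\|y\|_p)$ on $\mathbb R^N$. For finite convex functions, pointwise convergence implies that gradients at a fixed point approach the subdifferential of the limit (Rockafellar, 1970, Theorem 24.5). Since $\|y^t\|_p\ge r$,

$$\operatorname{dist}\big(V^\top x^t,\ \{\rho J(y^t):\rho\ge R_0\}\big)\to0\qquad(t\le T+1).$$

We also have $V^\top x^*\to0$. Indeed, if $w=0$, then $x^*=0$. If $w>0$, then $\widetilde\Psi(s)-\widetilde\Psi(0)=O(s^p)$, so the limit has subdifferential $\{0\}$ at the origin.

Now define

$$f(x)=LR_0^2\,\bar f\big(V^\top(x-x^*)/R_0\big).$$

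The map $V^\top$ has norm one between the $\ell_q$ spaces. Thus $f$ is convex, $L$-smooth and minimized at $x^*$.

For large $m$, each point $V^\top(x^t-x^*)/R_0$ meets the condition in part 2 of Lemma 4.1. Hence $\nabla f(x^t)=LR_0Vg^t$, and

$$\nabla\psi(x^{t+1})=y^*+Vy^{t+1}=\nabla\psi(x^t)-\eta_t\nabla f(x^t).$$

So the $x^t$ are exactly the iterates of Algorithm 1, and $f(x^{T+1})-f(x^*)\ge c_qLR_0^2T^{-2/q}$. Finally,

$$D_\psi(x^*,x^1)=\psi^*(y^*+Vy^1)-\psi^*(y^*)-\langle V^\top x^*,y^1\rangle\ \longrightarrow\ \widetilde\Psi(\|y^1\|_p)-\widetilde\Psi(0)\le D/2.$$

The initial divergence is therefore at most $D$ for large $m$. ∎

## D Proof of Theorem 5.1

We follow the one-step argument of Liu and Zhou (2026, Lemma E.1), assigning one term of (3) to each source of error. Let $u=\|x^{t+1}-x^t\|_q/R$. For $z\in\mathcal X$, convexity, Assumption 2 and the optimality of $x^{t+1}$ give

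$$
\begin{aligned}
\eta_t\big(F(x^{t+1})-F(z)\big)\le{}&D_\psi(z,x^t)-D_\psi(z,x^{t+1})+\eta_t\langle\xi^t,z-x^t\rangle\\
&+\big(\eta_tLR^2u^2-u^q\big)+\big(\eta_tR(M+\|\xi^t\|_p)u-u^{\bar q}\big).
\end{aligned}
$$

For $0<a<b$ and $C,u\ge0$, we have $Cu^a-u^b\le C^{b/(b-a)}$. By Minkowski's inequality, the second line has expectation at most

$$\varepsilon_t=(\eta_tLR^2)^{q/(q-2)}+\big(\eta_tR(M+\sigma)\big)^\alpha.$$

We take $z=x^*$ or $z=x^k$ with $k\le t$, so the inner product has mean zero. It is integrable by Hölder's inequality, since induction with $z=x^*$ and (3) gives $\mathbb E\|x^t-x^*\|_q^{\bar q}<\infty$.

Next we compare suffix averages, as in Shamir and Zhang (2013). Let $\Lambda_k=\sum_{t\ge k}\eta_t$ and $\overline F_k=\Lambda_k^{-1}\sum_{t\ge k}\eta_t\,\mathbb EF(x^{t+1})$. The choice $z=x^*$ gives

$$\overline F_1-F(x^*)\le\frac{D_\psi(x^*,x^1)+\sum_t\varepsilon_t}{\Lambda_1}.$$

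For $k\ge2$, the choice $z=x^k$ gives

$$\overline F_k-\overline F_{k-1}=\frac{\eta_{k-1}}{\Lambda_{k-1}}\big(\overline F_k-\mathbb EF(x^k)\big)\le\Big(\frac1{\Lambda_k}-\frac1{\Lambda_{k-1}}\Big)\sum_{t\ge k}\varepsilon_t.$$

Summing these inequalities, we obtain

$$\mathbb E\big[F(x^{T+1})-F(x^*)\big]\le\frac{D_\psi(x^*,x^1)}{\Lambda_1}+\sum_{t=1}^T\frac{\varepsilon_t}{\Lambda_t}.$$

For linear decay, $\Lambda_t\ge\eta_*(T-t+1)^2/(2T)$. Hence $\sum_t\eta_t^a/\Lambda_t=O_a(\eta_*^{a-1})$ for every $a>1$, and the bound becomes

$$O_{q,\alpha}\left(\frac{D_\psi(x^*,x^1)}{\eta_*T}+(LR^2)^{q/(q-2)}\eta_*^{2/(q-2)}+\big(R(M+\sigma)\big)^\alpha\eta_*^{\alpha-1}\right).$$

Substituting $\eta_*$ proves the theorem. ∎
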